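# Structured Low-Rank Segmentation: Continuum Limit and the Mumford–Shah Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured low-rank methods regularize an image by asking that a Toeplitz matrix of Fourier coefficients of its gradient be nearly of low rank. Their theory assumes that the edges lie on the zero set of a trigonometric polynomial. We determine what these methods compute without that assumption. For every square integrable input, the minimizers of the low-rank segmentation problem converge, as the filter grows and along subsequences, to minimizers of the Mumford–Shah problem. The normalized rank measures the length of the edge set, weighted by the width of the filter, and the discarded singular values measure the Dirichlet energy. When the rank is also optimized, the sum of squares of the null-space filters recovers the edge set. We further show that the log-determinant penalty converges to the Potts energy and the nuclear norm to total variation. The results hold for every convex filter shape in the plane, and for ellipsoidal filters in every higher dimension.

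## I. Introduction

Splitting an image into smooth pieces separated by curves is a basic task in imaging. Two families of methods treat it in the continuous domain. Variational methods minimize the Mumford–Shah functional [1], which charges for the length of the curves and for the gradient between them. Annihilation methods [2]–[5] place the curves on the zero set of a trigonometric polynomial. This polynomial annihilates the gradient of a piecewise constant image $f$, so a Toeplitz matrix $\mathcal T(f)$ of Fourier coefficients of the gradient is rank deficient. Low-rank penalties on such matrices are widely used in magnetic resonance imaging [6], [7].

Zou, Poddar and Jacob [8] proposed the second approach as a substitute for the first. They segment an image $h$ by solving
$$\min_f\ \|f-h\|_2^2+\lambda\sum_{i>r}\sigma_i(\mathcal T(f))^2 , \tag{1}$$
and they read the edges from the sum of squares of the null-space filters. They interpret the rank $r$ as a surrogate for the complexity of the edges, and their experiments support this. The band-limited theory does not cover these experiments, since natural images have neither band-limited edges nor constant pieces.

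We show that for large filters, (1) is the Mumford–Shah problem itself. Let the filter support $\Gamma$ consist of the lattice points of $L\Omega$, for a planar convex body $\Omega$. If $r/L\to\ell$ and $\lambda|\Gamma|\to\alpha$, then (1) converges to
$$\min_u\ \|u-h\|_2^2+\alpha\int|\nabla u|^2\quad\text{subject to}\quad\int_{J_u}w\,d\mathcal H^1\le \ell . \tag{2}$$
Here $J_u$ is the edge set of $u$, and $w$ is the width of $\Omega$ in the direction of the edge. A disc gives Euclidean length. If $\lambda|\Gamma|\to\infty$ at any subexponential rate, the limit is the piecewise constant (Potts) model, apart from countably many values of $\ell$. The bandwidth of the edges appears in neither limit.

The main difficulty is to deduce geometry from approximate low rank. The matrix sees finitely many Fourier coefficients, it is not positive semidefinite, and its low-rank approximant need not be Toeplitz. We use two observations. First, its square blocks are commutators, and a resolvent identity turns the rank bound into compactness. Second, testing the matrix on thin slabs of frequencies produces Toeplitz matrices whose symbols are finite differences of the image. One inequality then gives the sharp constants in both terms of (2).

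This work is related to the approximations of the Mumford–Shah functional by phase fields [10], finite differences [11], [12] and local averages [13], and to the continuum limits of wavelet frame models [14], [15]. The passage from finite differences to jump sets follows [11], [12]. The count of degrees of freedom on a flat edge goes back to Landau [16]. Splittings into a low-rank part and a small part are a standard device in Toeplitz theory [17]. The annihilation model and its rank formula are due to [2], [3], and the penalty in (1) was used by Haldar [6].

## II. Structured Matrices and Edge Sets

### A. The annihilation matrix

Let $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Images are real functions $f\in L^2(\mathbb T)$, and $Df$ is the distributional gradient. Fix a convex body $\Omega\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. The filter support is
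$$\Gamma=L\Omega\cap\mathbb Z^d,\qquad |\Gamma|=(|\Omega|+o(1))L^d .$$
The rows are indexed by a finite set $\Delta\supseteq\Gamma$ with $\log|\Delta|=o(L)$. All limits are taken as $L\to\infty$, possibly along a subsequence.

The annihilation matrix has size $d|\Delta|\times|\Gamma|$ and entries
$$\mathcal T(f)_{k,l}=2\pi\mathrm i\,(k-l)\hat f(k-l)\in\mathbb C^d,\qquad k\in\Delta,\ l\in\Gamma . \tag{3}$$
We write its normalized residual as
$$\mathcal R_L(f,r)=\frac1{|\Gamma|}\sum_{i>r}\sigma_i(\mathcal T(f))^2 .$$

Let $P$ be the orthogonal projection onto trigonometric polynomials with frequencies in $\Gamma$. We identify these polynomials with their coefficient vectors, and functions with multiplication operators. The rows of $\mathcal T(f)$ indexed by $\Gamma$ form the operator
$$A(f)=P\,(Df)\,P:\ \operatorname{ran}P\to L^2(\mathbb T;\mathbb C^d).$$
The operator, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

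### B. The weight defined by the filter

For a unit vector $\nu$, let $w(\nu)$ be the $(d-1)$-volume of the orthogonal projection of $\Omega$ onto $\nu^\perp$. A disc of unit diameter gives $w=1$. The unit square gives $w(\nu)=|\nu_1|+|\nu_2|$.

*We assume throughout that either $d=2$ or $\Omega$ is an ellipsoid.* We use this only through the following property. For each $\nu$, some hyperplane section of $\Omega$, with unit normal $e$ and volume $c$, satisfies
$$c\,|e\cdot\nu|=w(\nu). \tag{4}$$
In the plane, take the chord joining two points of $\Omega$ that project to the two ends of the projection. For a ball, take the central section orthogonal to $\nu$. Ellipsoids follow by an affine map, which preserves the property that a section covers the whole projection.

### C. Images with finite edge length

We use the standard setting of the Mumford–Shah problem [18, Ch. 4]. A function $v$ of bounded variation is in $SBV$ if
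$$Dv=\nabla v\,dx+(v^+-v^-)\,\nu_v\,\mathcal H^{d-1}|_{J_v},$$
where $J_v$ is the jump set and $\nu_v$ its normal. A function $u$ is in $GSBV$ if every truncation $u^M=\max(-M,\min(u,M))$ is in $SBV$. Its gradient and normal are inherited from the truncations, and $J_u=\bigcup_MJ_{u^M}$.

**Definition 1 (Piecewise smooth images).** The class $\mathcal G$ consists of all $u\in L^2\cap GSBV$ with $\nabla u\in L^2$ and
$$\mathcal S(u)=\int_{J_u}w(\nu_u)\,d\mathcal H^{d-1}<\infty .$$
The piecewise constant images form the subclass $\mathcal G_0$ on which $\nabla u=0$. We call $\mathcal S(u)$ the edge length in every dimension.

## III. Rank and Edge Length

### A. Low rank forces short edges: lower bound

We first make the notion of approximate low rank precise.

**Definition 2 (Budget).** Let $0\le\ell,\mathcal E<\infty$. A sequence of operators $H_L$ on $\operatorname{ran}P$ has *budget* $(\ell,\mathcal E)$ if $H_L=R+E+N$ with
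$$\operatorname{rank}R\le(\ell+o(1))L^{d-1},\qquad \|E\|_F^2\le(\mathcal E+o(1))|\Gamma|,\qquad \|N\|_*=o(L^d).$$

The three terms need no structure. If $r_L/L^{d-1}\to\ell$ and $\mathcal R_L(f_L,r_L)\to\mathcal E$, then $\mathcal T(f_L)$ has budget $(\ell,\mathcal E)$ with $N=0$. A budget for $\mathcal T(f_L)$ is also one for its submatrix $A(f_L)$.

The first lemma upgrades weak convergence of the images.

**Lemma 3.** *If $f_L\rightharpoonup u$ weakly in $L^2$ and $A(f_L)$ has a budget, then*
$$\|P(f_L-u)P\|_*=o(L^d). \tag{5}$$

The second lemma converts a budget into a bound on finite differences. For an open set $U$, a unit vector $e$ and $a,\tau>0$, put
$$\mathcal F_{a,\tau}(u;U,e)=\int_U\min\Big\{\frac{|u(x+ae)-u(x)|^2}{a^2},\ \frac\tau a\Big\}\,dx .$$

**Lemma 4.** *Let $f_L\rightharpoonup u$ satisfy (5). Let $O\subseteq\mathbb T$ be open, and suppose that $1_OA(f_L)$ has budget $(\ell,\mathcal E)$. Take finitely many triples $(O_m,e_m,B_m)$ such that:*

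- *the $O_m$ are open, have diameter less than $1/4$, and have disjoint closures contained in $O$;*
- *the $e_m$ are unit vectors;*
- *each $B_m\subset\operatorname{int}\Omega$ is a convex body of width at most $\eta$ in the direction $e_m$.*

*Then, for every $\tau>0$ and all small $a>0$,*
$$\sum_m|B_m|\,\mathcal F_{a,\tau}(u;O_m,e_m)\le|\Omega|\,\mathcal E+\tau\eta\,\ell . \tag{6}$$

The lemmas are proved in Appendices B and C. Sets $B_m$ that fill $\Omega$, with $\tau$ small, detect the gradient. Thin sets $B_m$, with $\tau$ large, detect the edges. This leads to the following result, proved in Appendix D.

**Theorem 5.** *Let $f_L\rightharpoonup u$ weakly in $L^2$, and let $A(f_L)$ have budget $(\ell,\mathcal E)$. Then $u\in\mathcal G$ and*
$$\mathcal S(u)\le\ell,\qquad\int|\nabla u|^2\le\mathcal E .$$
*If, in addition, $O$ is open and $1_OA(f_L)$ has budget $(\ell',\mathcal E')$, then $\int_{J_u\cap O}w(\nu_u)\,d\mathcal H^{d-1}\le\ell'$.*

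Note that nothing is assumed about the edges of $f_L$ or $u$. The existence of a rectifiable edge set is part of the conclusion.

### B. Short edges allow low rank: upper bound

We next show that both bounds are sharp. The construction uses filters that almost vanish on a polyhedral set.

**Lemma 6.** *Let $K\subset\mathbb T$ be a finite union of $(d-1)$-simplices with normal $\nu$, and let $\ell>\int_Kw(\nu)\,d\mathcal H^{d-1}$. There is $c>0$ such that, for large $L$, some subspace $V\subset\operatorname{ran}P$ of codimension at most $\ell L^{d-1}$ satisfies*
$$\sup_K|g|\le e^{-cL}\|g\|_2\qquad\text{for all }g\in V .$$

**Theorem 7.** *Let $r_L/L^{d-1}\to\ell\in(0,\infty)$.*

*(a) If $u\in\mathcal G$ and $\mathcal S(u)\le\ell$, there are $f_L\to u$ in $L^2$ with $\limsup\mathcal R_L(f_L,r_L)\le\int|\nabla u|^2$.*

*(b) If $u\in\mathcal G_0$, $\mathcal S(u)<\ell$ and $\log\alpha_L=o(L)$, there are $f_L\to u$ in $L^2$ with $\alpha_L\mathcal R_L(f_L,r_L)\to0$.*

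The proofs are in Appendices E and F. Theorems 5 and 7(a) say that $\mathcal R_L(\cdot,r_L)$ Gamma-converges to the Dirichlet energy restricted to $\{\mathcal S\le\ell\}$. The lower bound holds under weak convergence, and it is attained by strongly convergent sequences.

### C. Edge recovery from the null space

Let $\mu_1,\dots,\mu_{|\Gamma|}$ be orthonormal right singular vectors of $\mathcal T(f_L)$, in order of decreasing singular value, viewed as trigonometric polynomials. The edge detector of [3], [8] is the sum of squares $\gamma_L=\sum_{i>r_L}|\mu_i|^2$. The sum over all $i$ equals $|\Gamma|$, so
$$\rho_L=L^{1-d}\,\big(|\Gamma|-\gamma_L(x)\big)\,dx \tag{7}$$
is a positive measure of mass $r_L/L^{d-1}$.

**Theorem 8.** *Let $f_L\to u$ in $L^2$, let $r_L/L^{d-1}\to\ell<\infty$, and let $\mathcal R_L(f_L,r_L)$ be bounded. Then every weak limit point of $\rho_L$ dominates $w(\nu_u)\mathcal H^{d-1}|_{J_u}$. If $\mathcal S(u)=\ell$, then*
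$$\rho_L\rightharpoonup w(\nu_u)\,\mathcal H^{d-1}|_{J_u}. \tag{8}$$

The proof is in Appendix G. Note that the limit in (8) does not depend on the contrast across the edges.

## IV. Applications

### A. Segmentation

Let $\Phi$ be a continuous, strongly convex data term on $L^2(\mathbb T)$. Problem (1) has $\Phi(f)=\|f-h\|_2^2$. One may also take $\Phi(f)=\|\mathcal Af-y\|^2+\kappa\|f\|_2^2$, with a bounded measurement operator $\mathcal A$ and $\kappa>0$.

Suppose that $\alpha_L=\lambda_L|\Gamma|$ tends to $\alpha\in(0,\infty]$ and that $\log\alpha_L=o(L)$. For $u\in\mathcal G$, put
$$\mathcal M(u)=\Phi(u)+\alpha\int|\nabla u|^2,\qquad m(\ell)=\inf\{\mathcal M(u):\mathcal S(u)\le\ell\}.$$
We set $\infty\cdot0=0$, so that $\alpha=\infty$ restricts $u$ to $\mathcal G_0$.

**Theorem 9.**

*(a) (Prescribed rank.) Let $r_L/L^{d-1}\to\ell\in(0,\infty)$. If $\alpha=\infty$, exclude the at most countably many $\ell$ at which the monotone function $m$ is discontinuous. Let $f_L$ minimize*
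$$\Phi(f)+\lambda_L\sum_{i>r_L}\sigma_i(\mathcal T(f))^2 .$$
*Then the minimum values converge to $m(\ell)$, the sequence $f_L$ is precompact in $L^2$, and every limit point minimizes $\mathcal M$ subject to $\mathcal S\le\ell$.*

*(b) (Optimized rank.) Let $\beta>0$, and let $(f_L,r_L)$ minimize*
$$\Phi(f)+\lambda_L\sum_{i>r}\sigma_i(\mathcal T(f))^2+\beta\,\frac r{L^{d-1}} .$$
*Then the same conclusions hold for the Mumford–Shah problem*
$$\min_{u\in\mathcal G}\ \Phi(u)+\alpha\int|\nabla u|^2+\beta\int_{J_u}w(\nu_u)\,d\mathcal H^{d-1}.$$
*Along any subsequence with $f_L\to u$, we have $r_L/L^{d-1}\to\mathcal S(u)$, and (8) holds.*

The proof is in Appendix H. In practice, (1) is solved over the Fourier coefficients in a finite symmetric grid containing $\Delta-\Gamma$. This only projects the minimizer onto that grid, so the limit is unchanged.

The theorem gives the parameters of (1) a meaning. In the plane, $r/L$ is the allowed edge length and $\lambda|\Gamma|$ is the smoothness weight. It also shows that square filters charge $\sqrt2$ times more for diagonal edges than for horizontal ones, although no pixel grid is involved. Circular filters remove this bias.

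### B. Nuclear norm and log-determinant penalties

Two other surrogates for the rank are in common use [4], [5]. We say that a penalty $p_L$ *converges* to $p$ if $\liminf p_L(f_L)\ge p(u)$ whenever $f_L\rightharpoonup u$, and if every $u$ admits $f_L\to u$ with $p_L(f_L)\to p(u)$.

**Proposition 10.**

*(a) The penalty $\|\mathcal T(f)\|_*/|\Gamma|$ converges to the total variation $|Du|(\mathbb T)$.*

*(b) Fix $\varepsilon>0$ and suppose that $\Delta\subset[-CL,CL]^d$. Then*
$$\frac{\log\det\big(I+\varepsilon^{-2}\,\mathcal T(f)^*\mathcal T(f)\big)}{2L^{d-1}\log L}$$
*converges to the Potts energy, which equals $\mathcal S(u)$ on $\mathcal G_0$ and $+\infty$ elsewhere.*

The proof is in Appendix I. Thus the nuclear norm charges an edge in proportion to its contrast, while the log-determinant charges only for its length.

## V. Comparisons with State of the Art

Earlier results start from an edge model and deduce low rank. The rank formula of [3] and the recovery guarantees of [4] concern piecewise constant images with band-limited edges, and small perturbations of them. The extension to piecewise linear images in [9] keeps the band-limited edges. Theorem 5 goes in the opposite direction and requires no image model. To our knowledge, the variational limit of (1) had not been identified.

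The exact rank and the edge length can be very different. The ovals $\cos2\pi x_1+\cos2\pi x_2=2-\epsilon$ all have bandwidth $3\times3$. With an $L\times L$ filter and enough rows, the indicators of the enclosed regions have exact rank $4L-4$ [4, Thm. 1]. Their edge length is $O(\sqrt\epsilon)$. Theorem 9 shows that the length is the quantity that governs (1), even when $\lambda$ is an arbitrarily high power of $L$.

The approximations in [10]–[13] are integrals or sums of terms that depend on the image in a small neighborhood of each point. The penalty in (1) depends only on the singular values of one dense matrix. Its local character in the limit has to be proved, and this is the role of Lemma 4.

## VI. Discussion and Conclusion

We have shown that structured low-rank segmentation converges to Mumford–Shah segmentation, with an explicit surface tension determined by the filter. The rank, the residual and the null space correspond to the edge length, the Dirichlet energy and the edge set.

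The results concern global minimizers. They give no convergence rate and no guarantee for a particular algorithm. We have not treated weights $\lambda$ that grow exponentially in $L$. For general convex filters with $d\ge3$, property (4) can fail. The proofs then give the upper bound with $w$, and the lower bound with the largest projected volume of a hyperplane section. The exact limit remains open in that case, which includes cubic filters.

## VII. Appendix

### A. Matrix preliminaries

Write $n=|\Gamma|$. Constants $c,C>0$ do not depend on $L$. Each column of $PvP$ has norm at most $\|v\|_2$, so
$$\|PvP\|_F\le\sqrt n\,\|v\|_2,\qquad\|PvP\|_*\le n\|v\|_2 . \tag{9}$$

We use standard singular value inequalities from [21]. Put $\Psi_t(H)=\sum_i\min(\sigma_i(H)^2,t)$. By Mirsky's inequality, $\Psi_t$ is $2\sqrt t$-Lipschitz in the nuclear norm. With the Eckart–Young theorem, this gives
$$\Psi_t(R+E+N)\le t\operatorname{rank}R+\|E\|_F^2+2\sqrt t\,\|N\|_* . \tag{10}$$
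Discarding off-diagonal blocks increases neither the nuclear nor the Frobenius norm. Hence, for $F=[F_1\ F_2\ \cdots]$ and $G=[G_1\ G_2\ \cdots]$,
$$\sum_j\|G_j^*XF_j\|_*\le\|G\|\|F\|\|X\|_*,\qquad\sum_j\|G_j^*XF_j\|_F^2\le\|G\|^2\|F\|^2\|X\|_F^2 . \tag{11}$$

We also need Szegő's theorem in a uniform form. Let $q\in L^2([0,1]^{d-1})$ be real. Let $I$ be the set of lattice points of a convex subset of $[-CL,CL]^{d-1}$, and put $T_I(q)=(\hat q(p'-p))_{p',p\in I}$. Then, uniformly in $I$,
$$\Psi_t(T_I(q))=|I|\int\min(q^2,t)+o(L^{d-1}). \tag{12}$$
To see this, first let $q$ be a trigonometric polynomial. The diagonal entries of $T_I(q)^k$ equal $\int q^k$, except at the $O(L^{d-2})$ indices within bounded distance of the boundary of the convex set. The Weierstrass theorem then gives (12). General $q$ follow from the Lipschitz property of $\Psi_t$ and the analogue of (9).

### B. Proof of Lemma 3

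Let $U=Pf_LP$, which is Hermitian, and let $D_j$ be the restriction of $\partial_j$ to $\operatorname{ran}P$. Then $\|D_j\|\le CL$, and the $j$th component of $A(f_L)$ is the commutator $[D_j,U]$. Since $\|E\|_*\le\sqrt n\|E\|_F$, the budget gives
$$[D_j,U]=R_j+Z_j,\qquad \operatorname{rank}R_j\le r\le CL^{d-1},\qquad\|Z_j\|_*\le Cn .$$

The resolvent $G=(U-\mathrm i)^{-1}$ has norm at most one, and
$$[D_j,G]=-GR_jG-GZ_jG .$$
The first $r$ singular values of $[D_j,G]$ are at most $2\|D_j\|$. The others sum to at most $\|Z_j\|_*$. Therefore $\|[D_j,G]\|_*\le Cn$.

For $z\in\mathbb R^d$, let $U^z$ and $G^z$ be the conjugates of $U$ and $G$ by the unitary translation $e^{z\cdot D}$. Then $U^z=Pf_L(\cdot+z)P$. Integrating the commutator bound along the segment from $0$ to $z$ gives $\|G^z-G\|_*\le Cn|z|$. Moreover,
$$X:=U^z-U=(U^z-\mathrm i)(G-G^z)(U-\mathrm i).$$
The sequence $f_L$ is bounded in $L^2$. By (9), $X$ and the two outer factors have Frobenius norm at most $C\sqrt n$. Hölder's inequality for singular values, with exponents $2,1,2$, gives
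$$\|X\|_{1/2}:=\Big(\sum_i\sigma_i(X)^{1/2}\Big)^2\le Cn^2|z| .$$
Consequently,
$$\|X\|_*\le\|X\|_{1/2}^{1/3}\,\|X\|_F^{2/3}\le Cn|z|^{1/3}.$$

Average this bound against a smooth probability density $\kappa_\delta$ supported in $|z|\le\delta$. Using (9) again,
$$n^{-1}\|P(f_L-u)P\|_*\le C\delta^{1/3}+\|\kappa_\delta*f_L-u\|_2 .$$
Convolution with $\kappa_\delta$ is compact on $L^2(\mathbb T)$, so $\kappa_\delta*f_L\to\kappa_\delta*u$. Let $L\to\infty$ and then $\delta\to0$. ∎

### C. Proof of Lemma 4

*Step 1: Test functions.* For each $m$, choose an orthonormal basis whose first vector is $e_m$. Lift $O_m$ to $\mathbb R^d$, and take a grid of open cubes of side $a$ aligned with this basis. Keep the cubes whose closures meet $O_m$. For small $a$, all the kept cubes are disjoint in $\mathbb T$ and lie in $O$, whatever the positions of the grids.

In a cube $Q$ with corner $z_Q$, write $x=z_Q+ay$ in the chosen basis, with $y=(y_1,y')\in(0,1)^d$. Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$. Set
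$$Z(y')=\prod_{i\ge2}\zeta(y_i),\qquad b=a^{-d/2}\zeta(y_1)Z(y'),$$
and
$$\phi_{Q,s,p}=b\,e^{2\pi\mathrm i(sy_1+p\cdot y')},\qquad(s,p)\in(\mathbb Z\times\mathbb Z^{d-1})\cap aLB_m .$$
For each $m$, the index $s$ takes at most $a\eta L+1$ values. Label them consecutively by $j=1,2,\dots$.

Let $F_j$ be the operator whose columns are the functions with label $j$, from all cubes and all $m$. Define $\tilde F_j$ by replacing each $\phi$ with the vector field $\phi\,e_m$. Define $F'_j$ by replacing $b$ with $\partial_{e_m}b$. Concatenate over $j$ to obtain $F$, $\tilde F$ and $F'$. Each is an orthonormal system multiplied by a bounded function, so
$$\|F\|\le1,\qquad\|\tilde F\|\le1,\qquad\|F'\|\le C .$$

The windows are smooth and do not depend on $L$. The frequencies $(s,p)/a$ lie at distance at least $cL$ from the complement of $L\Omega$. Hence every column $\phi$ of these operators satisfies, uniformly,
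$$\|(1-P)\phi\|_{C^1}=O(L^{-k})\qquad\text{for every }k. \tag{13}$$

*Step 2: Upper bound.* For $v\in L^2$, let $H_j(v)$ be the matrix with entries $-\int v\,\partial_e(\phi\,\overline{\phi'})$. Here $\phi$ and $\phi'$ have label $j$, and $e$ is the direction attached to $\phi'$. The entry vanishes when the two cubes differ. Within one cube the indices $s$ agree, so the derivative falls only on $b^2$. Thus
$$H_j(v)=\tilde F_j^*(Dv)F_j=-2F_j'^*\,v\,F_j .$$

Use the first expression for $v=f_L$ and the second for $v=u-f_L$. The matrices have size polynomial in $L$. By (13), we may therefore insert the projections $P$ with an error smaller than any power of $1/L$ in nuclear norm. Up to such errors,
$$H_j(u)=\tilde F_j^*\,1_OA(f_L)\,F_j+2F_j'^*\,P(f_L-u)P\,F_j ,$$
where operators on $\operatorname{ran}P$ are extended by zero.

Now insert the splitting $1_OA(f_L)=R+E+N$ and take $t=\tau/a$. Each compression $\tilde F_j^*RF_j$ has rank at most $\operatorname{rank}R$. By (5), (10) and (11),
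$$\sum_j\Psi_t(H_j(u))\le t(a\eta L+1)\operatorname{rank}R+\|E\|_F^2+o(L^d)\le\big(\tau\eta\ell+|\Omega|\mathcal E+o(1)\big)L^d. \tag{14}$$

*Step 3: Evaluation.* The matrix $H_j(u)$ is block diagonal, with one block for each cube. Integration in $y_1$ shows that the block of $Q$ is $T_I(q_Q)$. Here $I$ is the corresponding slice of lattice points in $aLB_m$, and
$$q_Q(y')=Z(y')^2\,\delta_m\big(z_Q+a(0,y')\big),\qquad\delta_m(x)=-\frac1a\int_0^1u(x+a\theta e_m)\,(\zeta^2)'(\theta)\,d\theta .$$
The symbol $q_Q$ is real, square integrable, and independent of $j$ and $L$. The sizes of the blocks of $Q$ add up to $(a^d|B_m|+o(1))L^d$. There are $O(L)$ labels and a fixed number of cubes, so (12) and (14) give
$$\sum_m|B_m|\sum_Qa^d\int\min(q_Q^2,t)\,dy'\le|\Omega|\mathcal E+\tau\eta\ell .$$

Average over the positions of the grids. For fixed $y'$, every cube with $z_Q+a(0,y')\in O_m$ is kept. Since $\min(Z^4\delta_m^2,t)\ge Z^4\min(\delta_m^2,t)$, we obtain
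$$\Big(\int Z^4\Big)\sum_m|B_m|\int_{O_m}\min(\delta_m^2,t)\,dx\le|\Omega|\mathcal E+\tau\eta\ell .$$
Finally, let $\zeta$ equal one on $[\epsilon,1-\epsilon]$ and be monotone on the two remaining intervals. As $\epsilon\to0$, we have $\int Z^4\to1$ and $\delta_m\to(u(\cdot+ae_m)-u)/a$ in $L^2$. This proves (6). ∎

### D. Proof of Theorem 5

By Lemma 3, (5) holds. We prove the bounds on any open set $O$ for which $1_OA(f_L)$ has budget $(\ell,\mathcal E)$. The case $O=\mathbb T$ gives the first assertion, and the general case gives the second.

Truncation does not increase $\mathcal F_{a,\tau}$, so (6) also holds for $v=u^M$. It suffices to treat $v$ and then let $M\to\infty$.

*Step 1: One dimension.* For a function $g$ on a bounded open set $I\subset\mathbb R$, put
$$\mathrm{MS}_\tau(g,I)=\int_I|g'|^2+\tau\,\#(J_g\cap I)$$
if $g$ is locally $H^1$ away from finitely many jumps, and $+\infty$ otherwise. On an interval this functional is lower semicontinuous in $L^1$. Indeed, one passes to a subsequence along which the jump points converge, and uses weak $H^1$ compactness between their limits.

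For bounded $g$ on $\mathbb R$, we have
$$\liminf_{a\to0}\int_I\min\Big\{\frac{|g(x+a)-g(x)|^2}{a^2},\frac\tau a\Big\}dx\ge\mathrm{MS}_\tau(g,I). \tag{15}$$
We recall the argument of [11], [12]. By adding over components, we may assume that $I$ is an interval. Fix an interval $I'\Subset I$ and an offset $s\in(0,a)$. On each cell $[x,x+a)$ of $s+a\mathbb Z$, let $g_{a,s}$ be the affine interpolant if $|g(x+a)-g(x)|^2\le\tau a$, and the constant $g(x)$ otherwise.

The mean over $s$ of $\mathrm{MS}_\tau(g_{a,s},I')$ is at most the integral in (15). By continuity of translations, the mean of $\|g_{a,s}-g\|_{L^1(I')}$ is at most some positive $\epsilon_a\to0$. Choose $s$ so that the energy plus $\epsilon_a^{-1/2}$ times the error is at most its mean. If the integrals in (15) stay bounded along a sequence, then $g_{a,s}\to g$ along it. Lower semicontinuity and $I'\uparrow I$ give (15).

*Step 2: Slicing.* We use two facts from [18, Sec. 3.11].

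- An integrable function is in $BV$ if, for each coordinate direction, the variation of its restrictions to lines is integrable over the lines.
- For $v\in BV$ and any unit vector $e$, the Cantor part of $e\cdot Dv$ is obtained by integrating the Cantor parts of the restrictions to lines parallel to $e$. These restrictions have approximate derivative $e\cdot\nabla v$, and their jump counts integrate to $\int_{J_v}|e\cdot\nu_v|\,d\mathcal H^{d-1}$.

Apply (6) with one small ball and a coordinate direction. By (15) and Fatou's lemma, $\mathrm{MS}_\tau$ of the restrictions of $v$ is integrable over the lines. Each jump has size at most $2M$, so the variations are integrable, and there is no Cantor part. Hence $v\in SBV_{\rm loc}(O)$, with locally finite Dirichlet energy and jump area.

Applying the same argument to general triples gives
$$\sum_m|B_m|\Big(\int_{O_m}|e_m\cdot\nabla v|^2+\tau\int_{J_v\cap O_m}|e_m\cdot\nu_v|\,d\mathcal H^{d-1}\Big)\le|\Omega|\mathcal E+\tau\eta\ell . \tag{16}$$

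*Step 3: The two bounds.* In (16), take $\eta=\operatorname{diam}\Omega$, let all $B_m$ increase to $\Omega$, and let $\tau\to0$. Then
$$\sum_m\int_{O_m}|e_m\cdot\nabla v|^2\le\mathcal E . \tag{17}$$

Next, let $c_m$ be the volume of a section of $\Omega$ with normal $e_m$. Shrink this section slightly towards an interior point of $\Omega$, and let $B_m$ be the right cylinder of height $\eta$ over the result. For small $\eta$, the cylinders lie in $\operatorname{int}\Omega$. Divide (16) by $\tau\eta$, let $\tau\to\infty$, and then remove the shrinking. This gives
$$\sum_m\int_{J_v\cap O_m}c_m|e_m\cdot\nu_v|\,d\mathcal H^{d-1}\le\ell . \tag{18}$$

Fix a compact set $K\subset O$. By inner regularity, $J_v\cap K$ contains finitely many disjoint compact sets $K_m$ of small diameter that carry nearly all its area, and on each of which $\nu_v$ is close to a constant $\nu_m$. Take for $O_m$ small neighborhoods of the $K_m$, and choose $(e_m,c_m)$ from (4) for $\nu_m$. The $c_m$ are bounded and $w$ is continuous. In the limit, (18) gives
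$$\int_{J_v\cap K}w(\nu_v)\,d\mathcal H^{d-1}\le\ell .$$

The same construction applies to the measure $|\nabla v|^2dx$, with $e_m$ close to $\nabla v/|\nabla v|$. Then (17) gives $\int_K|\nabla v|^2\le\mathcal E$. Let $K\uparrow O$ and $M\to\infty$. ∎

### E. Proof of Lemma 6

Cover $K$ by finitely many flat $(d-1)$-dimensional cubes whose areas, weighted by $w$, sum to less than $\ell$. By intersecting subspaces, it suffices to treat one cube. Write it as $[0,s]^{d-1}$ in coordinates $y$ on its hyperplane.

Let $\Omega'$ be the projection of $\Omega$ onto the directions of this hyperplane, so that $|\Omega'|=w(\nu)$. For $g\in\operatorname{ran}P$ with $\|g\|_2=1$, the restriction to the hyperplane has the form
$$g(y)=\sum_kc_ke^{2\pi\mathrm i\,\xi_k\cdot y},\qquad\xi_k\in L\Omega',\qquad\sum_k|c_k|\le\sqrt n .$$

Fix $\delta>0$ and put $T=s+2\delta$. Let $\omega$ be the indicator of $[-\delta,s+\delta]^{d-1}$ convolved with $L^{(d-1)/2}e^{-\pi L|y|^2}$. The translates of $\omega$ by $T\mathbb Z^{d-1}$ form a partition of unity. Also, $\omega\ge1-e^{-cL}$ on the cube, and $|\hat\omega(\xi)|\le Ce^{-\pi|\xi|^2/L}$. For $y$ in the cube, Poisson summation gives
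$$g(y)+O(\sqrt n\,e^{-cL})=\sum_{k}(\omega g)(y+Tk)=T^{1-d}\sum_p\widehat{\omega g}(p/T)\,e^{2\pi\mathrm i\,p\cdot y/T}.$$

The terms with $\operatorname{dist}(p/T,L\Omega')>\delta L$ have total size $O(\sqrt n\,e^{-cL})$. Define $V$ by requiring all the other coefficients $\widehat{\omega g}(p/T)$ to vanish. The number of these linear conditions is
$$(TL)^{d-1}\big(|\Omega'_\delta|+o(1)\big),$$
where $\Omega'_\delta$ is the $\delta$-neighborhood of $\Omega'$. As $\delta\to0$, we have $T^{d-1}|\Omega'_\delta|\to s^{d-1}w(\nu)$. Choose $\delta$ small, and decrease $c$ to absorb the factor $\sqrt n$. ∎

### F. Proof of Theorem 7

*Step 1: Polyhedral images.* Call a bounded $f\in\mathcal G$ *admissible* if $J_f$ is contained, up to a null set, in a finite union $K$ of simplices with $\int_Kw\,d\mathcal H^{d-1}<\ell$.

For such $f$ and large $L$, Lemma 6 provides a subspace $V$ of codimension at most $r_L$. Let $g_i$ be an orthonormal basis of $V$. The Eckart–Young theorem gives
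$$n\,\mathcal R_L(f,r_L)\le\sum_i\|\mathcal T(f)g_i\|^2 .$$

The vector $\mathcal T(f)g_i$ lists the Fourier coefficients on $\Delta$ of the measure $g_i\,Df$. Since $\sum_i|g_i|^2\le n$, the absolutely continuous parts have total squared norm at most $n\|\nabla f\|_2^2$. Each Fourier coefficient of a jump part is at most $e^{-cL}|Df|(\mathbb T)$. As $\log|\Delta|=o(L)$, we obtain, with a smaller $c$,
$$\mathcal R_L(f,r_L)^{1/2}\le\|\nabla f\|_2+e^{-cL}. \tag{19}$$

By a diagonal argument, it remains to approximate $u$ in $L^2$ by admissible images. In (a), their Dirichlet energies must have upper limit at most that of $u$. In (b), their gradients must vanish.

*Step 2: Reductions.* By truncation, we may assume that $u$ is bounded.

If $\mathcal S(u)=\ell$ in (a), take a point $x_0$ in the support of $\mathcal H^{d-1}|_{J_u}$. Points have zero capacity for $d\ge2$. Hence there are Lipschitz functions $0\le\zeta_j\le1$ that vanish near $x_0$ and tend to $1$ in $H^1$. Then $\mathcal S(\zeta_ju)<\ell$, while $\zeta_ju\to u$ and $\nabla(\zeta_ju)\to\nabla u$ in $L^2$. We may therefore assume $\mathcal S(u)<\ell$.

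In (b), the coarea formula shows that almost every superlevel set of $u$ has finite perimeter, with reduced boundary in $J_u$ up to a null set. Rounding $u$ at such levels does not increase $\mathcal S$. We may thus assume that $u$ takes finitely many values.

Lift $u$ to $\mathbb R^d$, and choose the origin so that $J_u$ meets the faces of the unit cube in a null set. For small $\delta>0$, the cube $W=(-\delta,1+\delta)^d$ then satisfies
$$\int_{J_u\cap\overline W}w(\nu_u)\,d\mathcal H^{d-1}<\ell .$$

*Step 3: Case (a).* We use the density theorem of Cortesani and Toader [19, Thm. 3.1] on $(-1,2)^d$. For a bounded $SBV$ function $u$ with $\nabla u\in L^2$ and finite jump area, it provides uniformly bounded $SBV$ functions $v_j$ with polyhedral jump sets such that $v_j\to u$ and $\nabla v_j\to\nabla u$ in $L^2$, and
$$\limsup_j\int_{J_{v_j}\cap\overline W}w(\nu_{v_j})\,d\mathcal H^{d-1}\le\int_{J_u\cap\overline W}w(\nu_u)\,d\mathcal H^{d-1}.$$
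Take $\omega\in C_c^\infty(W)$ whose integer translates sum to one. The periodic functions $\sum_k(\omega v_j)(\cdot+k)$ converge to $u$ in $L^2$, and so do their gradients to $\nabla u$. They are admissible for large $j$.

*Step 4: Case (b).* We use the density theorem of Braides, Conti and Garroni [20] on $W$. For a $BV$ function $u$ with finitely many values, it provides $v_j\to u$ in $L^1(W)$ with values in the same finite set, with polyhedral jump sets, and with
$$\int_{J_{v_j}}w(\nu_{v_j})\,d\mathcal H^{d-1}\to\int_{J_u\cap W}w(\nu_u)\,d\mathcal H^{d-1}.$$

Pass to a subsequence. By Fubini's theorem, for almost every $s\in(0,\delta)$ we have $v_j\to u$ in $L^1$ on the faces of $[s,1+s]^d$, and these faces meet each $J_{v_j}$ in a null set. Extend $v_j$ periodically from such a cube. New jumps occur only where the values on opposite faces differ. This set is polyhedral, and its area tends to zero because $u$ is periodic and the set of values is finite. The extensions are piecewise constant and admissible for large $j$. ∎

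### G. Proof of Theorem 8

Pass to a subsequence with $\rho_L\rightharpoonup\rho$. Write $A=A(f_L)$, and let $\Pi$ be the projection onto the span of $\mu_1,\dots,\mu_{r_L}$. Then $E=A(1-\Pi)$ satisfies $\|E\|_F^2=O(L^d)$. In particular, Theorem 5 applies.

Fix a trigonometric polynomial $\chi$ with $0\le\chi\le1$, and put $X=P\chi P$. Multiplication by $\chi$ commutes with multiplication by $Df_L$, so
$$\chi A-AX=[\chi,P]\,(Df_L)\,P+P\,(Df_L)\,[\chi,P]\,P .$$
The operator $[\chi,P]$ has norm at most two. It involves only the $O(L^{d-1})$ frequencies within bounded distance of the boundary of $L\Omega$. Therefore
$$\|\chi A-AX\|_F^2\le CL^{d-1}\sum_{|k|\le CL}|k|^2|\hat f_L(k)|^2=o(L^{d+1}).$$
The last step uses $f_L\to u$ in $L^2$, together with dominated convergence for the coefficients of $u$.

Choose an orthonormal basis $v_i$ of $\operatorname{ran}\Pi$ with $\Pi Xv_i=\theta_iv_i$. Then $0\le\theta_i\le1$ and
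$$\sum_i\theta_i=L^{d-1}\int\chi\,d\rho_L .$$
Since $(\chi-\theta_i)Av_i=(\chi A-AX)v_i+EXv_i$, we have
$$\sum_i\|(\chi-\theta_i)Av_i\|_2^2=o(L^{d+1}). \tag{20}$$

Fix $0<\delta<1/2$. Let $O=\{\chi>1-\delta\}$, and let $\Pi'$ project onto the span of those $v_i$ with $\theta_i\ge1-2\delta$. For the other indices, $\chi-\theta_i\ge\delta$ on $O$. By (20), the operator $N=1_OA(\Pi-\Pi')$ satisfies $\|N\|_F^2=o(L^{d+1})$. Its rank is $O(L^{d-1})$, so $\|N\|_*=o(L^d)$.

We have obtained the splitting
$$1_OA=1_OA\Pi'+1_OE+N,\qquad\operatorname{rank}\Pi'\le\frac{L^{d-1}}{1-2\delta}\int\chi\,d\rho_L .$$
The second assertion of Theorem 5 gives
$$\int_{J_u\cap O}w(\nu_u)\,d\mathcal H^{d-1}\le\frac1{1-2\delta}\int\chi\,d\rho .$$

Given a compact set $K$, choose $\chi$ with $\chi>1-\delta$ on $K$ and $\int\chi\,d\rho\le\rho(K)+\delta$. A Fejér mean of a suitable continuous cutoff has these properties. Letting $\delta\to0$ proves the domination on compact sets, and hence on all Borel sets. If $\mathcal S(u)=\ell$, the two measures have the same mass and are equal. ∎

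### H. Proof of Theorem 9

The singular value penalty depends continuously on finitely many Fourier coefficients. The functional $\Phi$ is coercive, bounded below and weakly lower semicontinuous. Hence minimizers exist.

Comparison with $f=0$, and with $r=0$ in (b), shows that $\|f_L\|_2$, $\alpha_L\mathcal R_L(f_L,r_L)$ and $r_L/L^{d-1}$ are bounded. From any subsequence, extract a further one along which $f_L\rightharpoonup u$ and each term of the cost converges. Weak lower semicontinuity and Theorem 5 give $u\in\mathcal G$ and
$$\Phi(u)\le\lim\Phi(f_L),\qquad\alpha\int|\nabla u|^2\le\lim\alpha_L\mathcal R_L(f_L,r_L),\qquad\mathcal S(u)\le\lim\frac{r_L}{L^{d-1}} . \tag{21}$$
When $\alpha=\infty$, the middle inequality holds because $\mathcal R_L\to0$ forces $\nabla u=0$.

Conversely, Theorem 7 bounds the upper limit of the minimum values by the infimum of the limiting problem.

- In (a) with $\alpha<\infty$, this is Theorem 7(a).
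- In (a) with $\alpha=\infty$, Theorem 7(b) gives the bound $m(\ell')$ for every $\ell'<\ell$. We then use the continuity of $m$ at $\ell$.
- In (b), apply Theorem 7 to a competitor $v$ with any $\ell>\mathcal S(v)$, and let $\ell\downarrow\mathcal S(v)$.

Thus the minimum values converge, $u$ is a minimizer, and each inequality in (21) that enters the cost is an equality. In particular, $\Phi(f_L)\to\Phi(u)$. Strong convexity and weak convergence then give $f_L\to u$ in $L^2$. In (b) we also have $r_L/L^{d-1}\to\mathcal S(u)$, so Theorem 8 gives (8). ∎

### I. Proof of Proposition 10

*(a)* Let $\psi$ be a real vector field of trigonometric polynomials with $|\psi|\le1$. Then $\|P\psi P\|\le1$, and so
$$\|\mathcal T(f_L)\|_*\ge\big|\operatorname{tr}\big((P\psi P)^*A(f_L)\big)\big|=\Big|\sum_k|\Gamma\cap(\Gamma+k)|\ \overline{\hat\psi(k)}\cdot\widehat{Df_L}(k)\Big| .$$
After division by $n$, the right side tends to $|\int u\operatorname{div}\psi|$. The supremum over $\psi$ is $|Du|(\mathbb T)$.

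For the upper bound, let $f$ be a trigonometric polynomial. Then $\mathcal T(f)^*\mathcal T(f)\le P|\nabla f|^2P$. The moment argument used for (12), now in dimension $d$, gives
$$n^{-1}\operatorname{tr}\big(P|\nabla f|^2P\big)^{1/2}\to\int|\nabla f| .$$
The Fejér means of $u$ converge in $L^2$ and have total variation at most that of $u$. A diagonal argument completes the proof.

*(b)* Suppose that $f_L\rightharpoonup u$ and that the penalties tend to a finite value $p$. Fix $0<\theta<1$, and split the singular value decomposition of $\mathcal T(f_L)$ into three parts.

- The values above $L^\theta$ number at most $(p/\theta+o(1))L^{d-1}$.
- The values at most $\varepsilon$ have sum of squares $O(L^{d-1}\log L)=o(n)$.
- The remaining values number $O(L^{d-1}\log L)$, so their sum is $o(L^d)$.

Thus $\mathcal T(f_L)$ has budget $(p/\theta,0)$. Theorem 5 and $\theta\uparrow1$ give $u\in\mathcal G_0$ and $\mathcal S(u)\le p$.

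For the upper bound, take $u\in\mathcal G_0$ and $\ell>\mathcal S(u)$. Let $f$ be an admissible piecewise constant approximation of $u$ from Appendix F, and put $r=\lceil\ell L^{d-1}\rceil$. By (19), the singular values beyond the first $r$ contribute $o(1)$ to the log-determinant.

Since $f\in BV\cap L^\infty$, we have $\|f(\cdot+z)-f\|_2^2\le C|z|$. Taking coordinate shifts of size $c/L$ gives
$$\sum_{|k|\le CL}|k|^2|\hat f(k)|^2=O(L),\qquad\text{and hence}\qquad\|\mathcal T(f)\|_F^2=O(L^{d+1}).$$
By concavity of the logarithm, the first $r$ singular values contribute at most
$$r\log\Big(1+\frac{\|\mathcal T(f)\|_F^2}{r\varepsilon^2}\Big)\le r\,(2\log L+C).$$
The upper limit of the penalty at $f$ is therefore at most $\ell$. Let $f\to u$ and $\ell\downarrow\mathcal S(u)$ along a diagonal sequence. ∎
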